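\documentclass{article}

\usepackage{amssymb, amsmath, amsthm, algorithm}
\usepackage{hyperref}

\newenvironment{steps}
{\begin{tabbing}\qquad\=\qquad\=\qquad\=\qquad\=\kill}
{\end{tabbing}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\capacity}{\operatorname{capacity}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\func}[1]{\textsf{#1}}

\title{A Simple Algorithm for the Linear Relaxation of the Subset Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the subset assignment problem, each of $n$ items is stored on a subset of $d$ bins, at a cost that depends on the item and the subset, and the bin capacities must be respected. For integer data, Ghandeharizadeh, Irani and Lam showed that the LP relaxation can be solved in time $O(\binom{3^d}{d+1} \poly(d)\, n \log(n) \log(nC) \log(Z))$, where $Z$ is the largest size and $C$ the largest cost. We give a short, elementary proof of a stronger bound. For integer sizes and capacities, our algorithm finds an optimal solution with at most $d$ fractionally assigned items in $O((2d)^{2d} \poly(d)\, n \log(n) \log(Z))$ arithmetic operations. If the costs are also integers, its numbers have $O(\poly(d) + \log(nCZ))$ bits. The algorithm builds up the sizes one binary digit at a time and repairs the solution by a known least-squares primal-dual step. Each repair is short because the squared error strictly decreases and is always a fraction whose numerator and denominator are bounded in terms of $d$ alone.
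\end{abstract}

\section{Introduction}

The \emph{subset assignment problem} was introduced by Ghandeharizadeh, Irani and Lam~\cite{GIL}. Its input describes $n$ items with sizes, $d$ bins with capacities, and a non-negative cost for every item and every subset of the bins. An item assigned to a subset occupies space in each bin of that subset. One seeks a cheapest assignment that overfills no bin. The problem contains the knapsack problem and is therefore NP-hard. However, its linear relaxation has an optimal solution that splits at most $d$ items, which is nearly as useful as an integral solution when the items are small and the bins are few.

The main result of~\cite{GIL} is that, for integer data, such a solution can be found in time
\begin{equation}\label{eq:old}
O\big(f(d) \poly(d)\, n \log(n) \log(nC) \log(Z)\big).
\end{equation}
Here $Z$ is the largest size and $C$ is the largest cost. The factor $f(d) \le \binom{3^d}{d+1}$ counts the subsets of $\{-1,0,1\}^d$ that have a unique linear dependence up to scaling, with all coefficients positive. When no item is stored in more than two bins, $f(d)$ can be replaced by $d^{O(d)}$. The algorithm generalizes cycle canceling. It enumerates all of these subsets, searches each for a nearly best augmentation, and restores a basic solution after every step. The analysis decomposes the difference of two solutions into augmentations to obtain geometric convergence, and then bounds the gap between the costs of basic solutions to obtain termination.

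We give a proof that needs none of these steps. For integer sizes and capacities, our algorithm uses
\begin{equation}\label{eq:new}
O\big((2d)^{2d} \poly(d)\, n \log(n) \log(Z)\big)
\end{equation}
arithmetic operations, on short numbers when the costs are integers (Theorem~\ref{thm:main}). Since $f(d) = 2^{\Omega(d^2)}$, this implies~\eqref{eq:old}. It also gives the $d^{O(d)}$ bound with no limit on replication, and it removes the factor $\log(nC)$.

The algorithm puts a price on each bin and only ever places an item where it is cheapest at those prices. It is then enough to make the load on each bin match the space that the bin offers. Adding one unit of size creates an error vector $r$ with $\|r\|^2 \le d$. We move the prices in the direction $r$ until some item is willing to move, and then minimize $\|r\|$ again. After each such step $\|r\|^2$ is strictly smaller, and it is a fraction with denominator at most $d^d$. So the error reaches zero within $d^{2d+1}$ steps. The only outside facts we use are elementary linear algebra, including Cramer's rule and Hadamard's inequality, and balanced search trees.

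The ingredients are not new. The step just described is that of the least-squares primal-dual method of Barnes, Chen, Gopalakrishnan and Johnson~\cite{BCGJ}, a relative of the Hungarian method~\cite{Kuhn}. The argument that it preserves linear independence is the usual one for the algorithms of Lawson and Hanson~\cite{LH} and Wolfe~\cite{Wolfe}. See Fujishige, Kitahara and V\'egh~\cite{FKV}, who also bound the number of iterations of such least-squares algorithms in terms of the constraint matrix. Scaling the sizes is due to Edmonds and Karp~\cite{EK}. Extra items for the bins and search trees of moves both appear in~\cite{GIL}. Our contribution is to combine these ideas so that the convergence analysis reduces to counting fractions.

General methods for linear programs with few linking constraints also apply to this problem. For fixed $d$, Zemel~\cite{Zemel} solves the $d$-dimensional linear multiple-choice knapsack problem in linear time using Megiddo's multidimensional search~\cite{Megiddo}. Cslovjecsek et al.~\cite{CEHRW} combine multidimensional and parametric search, which here gives $2^{O(d^2)} n \log^{d+1} n$ operations. One can also apply the ellipsoid method~\cite{GLS} to the Lagrangian dual, with one pass over the input per oracle call, and afterwards recover a primal solution. These methods can be asymptotically faster than ours, but they rest on a recursion over the dimension or on a general convex optimization algorithm. Our aim is a proof that can be given in full in a few pages, and we claim no record running time.

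\subsection{Motivation}

In the application studied in~\cite{GIL}, the bins are the memory banks of a cache and the items are stored query results. Keeping several copies of an item speeds up recovery from a failure but slows down updates. Keeping no copy forces the item to be recomputed. There may be billions of items and only three or four banks, so the dependence on $n$ matters most. As in~\cite{GIL}, we assume no structure in the costs. We have not tried to optimize the dependence on $d$ for such small values, and we make no claim about performance in practice.

\section{Problem Definition}

The bins are numbered $1, \ldots, d$. Each item $p$ has a positive integer $\size(p) \le Z$, and each bin $i$ has a non-negative integer $\capacity(i)$. The variable $x(p,S) \ge 0$ is the amount of $p$ stored on the subset $S$. The linear relaxation minimizes $\sum_{p,S} \cost(p,S)\, x(p,S)$ subject to
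\[
\sum_S x(p,S) = \size(p) \ \text{ for all } p,
\qquad
\sum_p \sum_{S \ni i} x(p,S) \le \capacity(i) \ \text{ for all } i.
\]
Each item may be restricted to any family of subsets that contains $\emptyset$. An item is \emph{fractionally assigned} if two or more of its variables are positive. No load can exceed $nZ$, so we may assume that every capacity is at most $nZ$. In running times, logarithms are taken to be at least $1$.

It is convenient to treat items and bins alike. We identify each subset with its indicator vector and call the vectors available to $p$ its \emph{options}. For each bin $i$ we add an item of size $\capacity(i)$ with two options, $0$ and $-e_i$, both of cost zero. The amount placed on $-e_i$ is the space that the bin offers. From now on, ``item'' refers to all $n+d$ items. Two properties will be used:
\begin{itemize}
\item Every item has the option $0$.
\item Any two options of one item differ by a vector in $\{-1,0,1\}^d$.
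\end{itemize}

The algorithm works with \emph{current sizes} $s(p)$, which are always non-negative integers. An \emph{assignment} is a vector $x \ge 0$, indexed by (item, option) pairs, such that $\sum_u x(p,u) = s(p)$ for every $p$. Its \emph{support} $\supp x$ is the set of pairs with $x(p,u) > 0$, and its \emph{excess} is
\[
r(x) = \sum_{p,u} x(p,u)\, u \ \in \mathbb{R}^d .
\]
We call $x$ \emph{balanced} if $r(x) = 0$. This says that the load on each bin equals the space it offers, which can be any amount from zero up to its capacity. So when $s = \size$, dropping the added items is a cost-preserving affine bijection from the balanced assignments to the feasible solutions of the relaxation. Our task is to find a cheapest balanced assignment.

\section{Preliminaries}

The algorithm maintains two conditions. The first is a vector of prices, which guarantees optimality as soon as the excess vanishes. The second is that the excess cannot be shortened using only the pairs already in the support. This restricts its length to a small set of values.

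\subsection{Prices and Moves}

Given \emph{prices} $y \in \mathbb{R}^d$, a pair $(p,u)$ is \emph{tight} if $u$ minimizes $\cost(p,u) + y \cdot u$ among the options of $p$. The prices \emph{certify} $x$ if every pair in $\supp x$ is tight.

\begin{lemma}\label{lem:certify}
If $x$ is balanced and $y$ certifies $x$, then $x$ is a cheapest balanced assignment.
\end{lemma}

\begin{proof}
Since $x$ uses only tight pairs, it minimizes
\[
\sum_{p,u} \big(\cost(p,u) + y \cdot u\big)\, x'(p,u) = \cost(x') + y \cdot r(x')
\]
over all assignments $x'$. For balanced $x'$ this expression equals $\cost(x')$.
\end{proof}

Fix $x$ and $y$, and let $r = r(x)$. A \emph{move} is a triple $(p,u,v)$ where $x(p,u) > 0$ and $v$ is another option of $p$. Its \emph{slack} $\sigma$ and its \emph{rate} $\rho$ are
\[
\sigma = \cost(p,v) - \cost(p,u) - y \cdot (u-v), \qquad \rho = r \cdot (u-v).
\]
Thus $y$ certifies $x$ exactly when no move has negative slack. The rate plays two roles:
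\begin{enumerate}
\item[(R1)] Replacing $y$ by $y + \theta r$ changes the slack by $-\theta \rho$.
\item[(R2)] Shifting an amount $\epsilon$ of item $p$ from $u$ to $v$ changes $\|r\|^2$ by $-2\epsilon\rho + \epsilon^2 \|u-v\|^2$. For small $\epsilon > 0$, this is negative if $\rho > 0$.
\end{enumerate}
So the moves that become cheaper as the prices follow $r$ are exactly the moves that shorten $r$.

\subsection{Settled Assignments}

A set $F$ of pairs is \emph{independent} if its columns $(e_p, u)$ in the constraint matrix are linearly independent. Subsets of independent sets are independent, and a balanced assignment with independent support is a basic feasible solution.

For each item $p$ that appears in $F$, choose any \emph{reference} pair $(p,u_p) \in F$. Let $V_F$ be the matrix with one column $u - u_p$ for each non-reference pair $(p,u) \in F$. Subtracting each reference column from the other columns of the same item shows that $F$ is independent if and only if the columns of $V_F$ are linearly independent. In that case $V_F$ has at most $d$ columns. Hence at most $d$ items appear more than once in $F$, and these items account for at most $2d$ pairs.

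\begin{definition}
An assignment $x$ is \emph{settled} if $\supp x$ is independent and $x$ minimizes $\|r\|$ among the assignments whose support is contained in $\supp x$.
\end{definition}

\begin{lemma}\label{lem:settled}
Let $x$ be settled and let $r = r(x)$.
\begin{enumerate}
\item[(a)] If $(p,u)$ and $(p,v)$ are both in $\supp x$, then $r \cdot (u-v) = 0$.
\item[(b)] There is a positive integer $D \le d^d$ such that $Dx$, $Dr$ and $D\|r\|^2$ are integral.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) failed, one of the moves $(p,u,v)$ and $(p,v,u)$ would have positive rate, and by (R2) we could shorten $r$ within $\supp x$.

For (b), let $V = V_{\supp x}$, let $t$ list the values of $x$ on the non-reference pairs, and let $z = \sum_p s(p)\, u_p$, summed over the items of positive current size. Then $z$ is integral and $r = z + Vt$. By (a) we have $V^{\top} r = 0$, that is,
\begin{equation}\label{eq:normal}
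V^{\top} V\, t = -V^{\top} z .
\end{equation}
Let $D = \det(V^{\top}V)$, or $D = 1$ if $V$ has no columns. The columns of $V$ are linearly independent vectors in $\{-1,0,1\}^d$, so $D$ is a positive integer. By Hadamard's inequality, $D$ is at most the product of their squared lengths, so $D \le d^d$. By Cramer's rule $Dt$ is integral, and hence so are $Dx$ and $Dr$. Finally, $\|r\|^2 = r \cdot (z + Vt) = r \cdot z$.
\end{proof}

Let $F$ be an independent set that contains the support of the current assignment. We write $\func{Fit}(F)$ for an assignment that minimizes $\|r\|$ among those supported in $F$. It exists by compactness, and it is clearly settled.

\begin{lemma}\label{lem:fit}
Given the current excess and a list of the items that appear more than once in $F$, the current assignment can be replaced by $\func{Fit}(F)$ in $O(4^d \poly(d))$ operations.
\end{lemma}

\begin{proof}
Only the listed items can change, and they have at most $2d$ pairs in $F$. So there are at most $4^d$ candidates for the new support. Solve~\eqref{eq:normal} for each of them, computing $z$ from the current excess by moving the listed items to their references. Discard the solutions in which some variable is negative. Those that remain are assignments supported in $F$. They include $\func{Fit}(F)$, because it satisfies~\eqref{eq:normal} for its own support. Keep one with the shortest excess.
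\end{proof}

\section{The Algorithm}

The algorithm starts with all current sizes equal to zero and reads the true sizes from the most significant binary digit down. Doubling all sizes needs no repair. Adding one unit to a single item may create an excess, which is removed by repeated calls to the procedure \func{Adjust}, given below. We refer to the last four lines of Algorithm~\ref{alg:main} as an \emph{insertion}.

\begin{algorithm}[ht]
\begin{steps}
$s = 0$, \ $x = 0$, \ $y = 0$\\
\textbf{for} $k = \lfloor \log_2 (nZ) \rfloor$ down to $0$\\
\> $s = 2s$, \ $x = 2x$\\
\> \textbf{for} each item $p$ such that digit $k$ of $\size(p)$ is $1$\\
\>\> Choose a tight pair $(p,u)$, taking it from $\supp x$ if $s(p) > 0$.\\
\>\> Add $1$ to $s(p)$ and to $x(p,u)$.\\
\>\> $x = \func{Fit}(\supp x)$\\
\>\> \textbf{while} $r(x) \neq 0$ \textbf{do} $\func{Adjust}(x,y)$\\
\textbf{return} $x$
\end{steps}
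\caption{\func{MainLoop}}
\label{alg:main}
\end{algorithm}

\subsection{Shortening the excess}

\func{Adjust} moves the prices along the excess as far as they can go while still certifying $x$. The move that stops them supplies a new tight pair.

\begin{algorithm}[ht]
\begin{steps}
Among the moves with rate $\rho > 0$, choose $(p,u,v)$ minimizing $\theta = \sigma/\rho$.\\
$y = y + \theta\, r(x)$\\
$x = \func{Fit}(\supp x \cup \{(p,v)\})$
\end{steps}
\caption{$\func{Adjust}(x,y)$}
\label{alg:adjust}
\end{algorithm}

\begin{lemma}\label{lem:adjust}
Suppose that $x$ is settled, $y$ certifies $x$, and $r(x) \neq 0$. Then \func{Adjust} is well defined and strictly decreases $\|r(x)\|$. Afterwards $x$ is again settled and certified by $y$.
\end{lemma}

\begin{proof}
Let $r = r(x)$. Since $0 < \|r\|^2 = \sum_{q,w} x(q,w)\, (r \cdot w)$, some $(q,w) \in \supp x$ has $r \cdot w > 0$. The move $(q,w,0)$ has positive rate, so a move can be chosen. Let $(p,u,v)$ be the chosen move and let $F = \supp x \cup \{(p,v)\}$.

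All slacks are non-negative, so $\theta \ge 0$. By (R1) and the choice of $\theta$, they remain non-negative at the new prices, and the slack of $(p,u,v)$ becomes zero. So every pair in $F$ is tight at the new prices, which therefore certify any assignment supported in $F$.

Take $(p,u)$ as the reference for $p$. By Lemma~\ref{lem:settled}(a), $r$ is orthogonal to every column of $V_{\supp x}$. It is not orthogonal to $v - u$, because the chosen move has positive rate. Hence $v-u$ lies outside the span of those columns, and $F$ is independent. Thus $\func{Fit}(F)$ is defined and settled.

Finally, by (R2), shifting a little of $p$ from $u$ to $v$ gives an assignment supported in $F$ with shorter excess than $x$. The excess of $\func{Fit}(F)$ is at least as short.
\end{proof}

\subsection{Number of iterations}

\begin{lemma}\label{lem:count}
Each insertion calls \func{Adjust} at most $d^{2d+1}$ times. After each insertion, $x$ is balanced, has independent support, and is certified by $y$.
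\end{lemma}

\begin{proof}
The three properties hold initially and are preserved by doubling, so assume that they hold before an insertion. Adding the unit either leaves the support unchanged or adds a tight pair for an item that did not appear in it. In both cases $V_{\supp x}$ is unchanged, so the support is still independent and $y$ still certifies $x$. The excess is now $u$, and $\|u\|^2 \le d$. After the call to \func{Fit}, the assignment is settled and certified, and $\|r\|^2 \le d$.

By Lemma~\ref{lem:adjust}, it stays settled and certified, and $\|r\|^2$ strictly decreases with each call to \func{Adjust}. By Lemma~\ref{lem:settled}(b), the value of $\|r\|^2$ before each call is a fraction $m/D$ with integers $1 \le D \le d^d$ and $1 \le m \le d^{d+1}$. There are at most $d^{2d+1}$ such fractions and none is repeated. So the loop ends, with $r = 0$, within that many calls.
\end{proof}

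\subsection{Analysis of the running time}

We store the nonzero entries of $x$, its excess, and the list of fractionally assigned items. For each ordered pair of options $(u,v)$ we keep a balanced search tree of the moves $(p,u,v)$, with key $\cost(p,v) - \cost(p,u)$. There are at most $4^d + 2d$ trees, and the keys do not depend on $x$ or $y$.

The moves in one tree have the same rate, and their slacks are ordered as their keys are. So \func{Adjust} only needs to examine the minimum of each tree. In one call, $O(d)$ pairs enter or leave the support, and each of them affects at most $2^d$ trees. Together with Lemma~\ref{lem:fit}, this bounds the work for one call by $O(4^d \poly(d) \log n)$. The same bound covers the first three lines of an insertion.

The number of insertions is at most
\[
n(1 + \log_2 Z) + d(1 + \log_2(nZ)) = O(d\,n \log Z).
\]
Doubling and reading the digits take $O((n+d) \log(nZ))$ operations in all. By Lemma~\ref{lem:count}, the total is therefore~\eqref{eq:new}.

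Two routine facts complete the comparison with~\eqref{eq:old}. Their proofs are in the Appendix.

\begin{lemma}\label{lem:bits}
If the costs are integers between $0$ and $C$, the algorithm can be implemented within the same operation count so that all numbers are rationals with $O(\poly(d) + \log(nCZ))$ bits.
\end{lemma}

\begin{lemma}\label{lem:f}
$f(d) = 2^{\Omega(d^2)}$. In particular, $(2d)^{2d} = O(f(d))$.
\end{lemma}

\begin{theorem}\label{thm:main}
For integer sizes and capacities, the linear relaxation of the subset assignment problem can be solved deterministically in
\[
O\big((2d)^{2d} \poly(d)\, n \log(n) \log(Z)\big)
\]
arithmetic operations and comparisons. The output is an optimal basic solution with at most $d$ fractionally assigned items. If the costs are integers between $0$ and $C$, all numbers have $O(\poly(d) + \log(nCZ))$ bits, and the running time is within the bound~\eqref{eq:old}.
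\end{theorem}

\begin{proof}
When \func{MainLoop} ends, $s = \size$. By Lemmas~\ref{lem:count} and~\ref{lem:certify}, $x$ is a cheapest balanced assignment. Its support is independent, so it is basic and has at most $d$ fractionally assigned items. The operations were counted above. By Lemma~\ref{lem:bits}, each of them takes $\poly(d)$ steps on words of $\Theta(\log(nCZ))$ bits. Lemma~\ref{lem:f} then gives~\eqref{eq:old}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:bits}}

\begin{proof}
The entries of $x$ are at most $nZ$, and by Lemma~\ref{lem:settled}(b) they have a common denominator at most $d^d$. The systems~\eqref{eq:normal} have dimension at most $d$ and integer entries of absolute value at most $\poly(d)\, nZ$. So only the prices could become long. The analysis uses nothing about $y$ except that it certifies $x$, so after each call to \func{Adjust} we may move it to a vertex as follows.

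The certifying prices are those that satisfy $y \cdot (u-v) \le \kappa(u,v)$ for every non-empty tree, where $\kappa(u,v)$ is its smallest key. Add the $d$ inequalities of a closed orthant that contains $y$, so that the resulting polyhedron contains no line. Suppose that the normals of the inequalities holding with equality do not span $\mathbb{R}^d$. By Cramer's rule there is a nonzero integer vector $w$ orthogonal to them, with entries of absolute value at most $d!$. At least one of the directions $\pm w$ is blocked by another inequality. Move $y$ in that direction as far as possible, which increases the rank of the equalities. After at most $d$ such steps and $O(4^d \poly(d) \log n)$ operations, $y$ solves a nonsingular $d \times d$ system with coefficients in $\{-1,0,1\}$ and integer right-hand sides of absolute value at most $C$. It then has a common denominator at most $d!$, and $\|y\|_\infty \le d!\, C$.

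From one such point, or from the initial $y = 0$, to the next, $y$ takes at most $d+1$ steps of the form
\[
y \ \mapsto\ y + \frac{\kappa - y \cdot g}{w \cdot g}\, w .
\]
Here $g \in \{-1,0,1\}^d$, $\kappa$ is an integer with $|\kappa| \le C$, and $w$ is an integer vector with $\|w\|_\infty \le d^{d+1}$. (For the step inside \func{Adjust}, take $w = Dr$.) Each step multiplies the common denominator of $y$, and the quantity $C + \|y\|_\infty$, by at most $1 + d^{d+2}$. So the prices, and with them the slacks and step lengths, always have $O(d^2 \log d + \log C)$ bits.
\end{proof}

\section{Proof of Lemma~\ref{lem:f}}

\begin{proof}
The set $\{e_1, -e_1\}$ shows that $f(d) \ge 1$. For $d \ge 4$, let $k = \lfloor d/4 \rfloor$ and split the coordinates into blocks of lengths $2k$ and $d - 2k$. For any $m_1, \ldots, m_k \in \{-1,0,1\}^{d-2k}$, consider the $2k+1$ vectors
\[
(e_i,\, m_i), \quad (e_{k+i},\, -m_i) \quad (1 \le i \le k), \qquad (-e_1 - \cdots - e_{2k},\, 0).
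\]
They sum to zero, and the first block forces all coefficients of a linear dependence to be equal. So this set is counted by $f(d)$. Different choices of the $m_i$ give different sets, and therefore $f(d) \ge 3^{k(d-2k)} = 2^{\Omega(d^2)}$. On the other hand, $(2d)^{2d} = 2^{O(d \log d)}$.
\end{proof}

\end{document}
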